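\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rtan}{r^{\mathrm{tan}}}
\newcommand{\rnat}{r^{\mathrm{nat}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Black-Box Reductions from Monotone Inclusions\\ to Unconstrained Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Last-iterate guarantees for the monotone inclusion $0\in F(z)+A(z)$, with $F$ Lipschitz, are usually proved for $A=0$ and then extended one algorithm at a time. We ask whether a single reduction can do this for all algorithms. If $F$ is monotone and can be queried on the whole space, it can: an augmented Lagrangian operator in twice the dimension transfers unconstrained residual rates to the tangent residual at constant cost. Our main result is that both the infeasible queries and the extra variables are necessary among reformulations built from projections, evaluations of $F$ and fixed linear combinations. For $1$-Lipschitz $F$, a normalized $K$-Lipschitz reformulation that makes $m$ evaluations and gives up either feature needs regularization of strength $\Omega(1/(mK\log(2mK)))$ to become monotone. This is tight up to the logarithm. Finally, memory removes the obstruction: every deterministic unconstrained method can be simulated to a prescribed accuracy with feasible queries and logarithmically many oracle calls per step.
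\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the problem of finding $z$ with
\begin{equation}\label{eq:mi}
0\in F(z)+A(z),
\end{equation}
for a monotone $L$-Lipschitz map $F$ and a maximally monotone operator $A$ on $\R^d$. An algorithm may evaluate $F$ and the resolvents of $A$.

\begin{example}[Variational inequalities]\label{ex:vi}
If $A$ is the normal cone of a closed convex set $\Z$, then \eqref{eq:mi} is the variational inequality on $\Z$, and every resolvent is the projection $\Pi_\Z$.
\end{example}

\begin{example}[Min-max problems]\label{ex:minmax}
The convex-concave problem $\min_{x_1}\max_{x_2}\Phi(x_1,x_2)+g(x_1)-h(x_2)$, with $\Phi$ smooth and $g,h$ proper, closed and convex, corresponds to $F=(\nabla_1\Phi,-\nabla_2\Phi)$ and $A=\partial g\times\partial h$.
\end{example}

Accuracy is measured by the tangent residual $\rtan(z)=\inf_{c\in A(z)}\norm{F(z)+c}$ of \cite{COZ22}. We call a query of $F$ \emph{feasible} if it lies in the closure of the domain of $A$. In a game, for instance, payoffs can be observed only at feasible strategies.

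\paragraph{One Algorithm at a Time}
The last-iterate rate of extragradient was proved without constraints in \cite{GPDO20,GLG22} and with constraints in \cite{COZ22}. The optimal $O(1/T)$ rate of \cite{YR21,LK21} was extended to \eqref{eq:mi} in \cite{COZ24,KG22}. In the stochastic setting, the unconstrained bounds of \cite{CL24} were followed by separate analyses of composite problems, such as \cite{LK26}; see also the account in \cite{KA26}. For anchored gradient descent, Ryu, Yuan and Yin \cite{RYY19} asked whether their results extend to projections and proximal operators. Cai and Zheng \cite{CZ26} answered this by adapting the $O(1/\sqrt T)$ analysis of \cite{Sur26} to a proximal method, P-AGD. They observed that a device from \cite{COZ24}, designed for different algorithms, carries the unconstrained proof over.

This suggests the general form of the question. \emph{Can projections and proximal operators be added to every unconstrained method, without looking at the method or its proof?}

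\paragraph{Reformulations}
The obvious approach is to rewrite \eqref{eq:mi} as an equation $G(u)=0$. The classical choices are the natural map $u-\Pi_\Z(u-F(u))$ and Robinson's normal map $F(\Pi_\Z u)+u-\Pi_\Z u$ \cite{Rob92}. Both are Lipschitz, but their monotonicity requires additional assumptions on $F$ \cite{ZL01}. The Yosida approximation of $F+A$ is monotone and Lipschitz, but it is defined only implicitly.

\subsection{Our Results}
The answer depends on where $F$ may be queried and on whether the reduction remembers earlier queries. The following statement summarizes Theorems~\ref{thm:lift}--\ref{thm:memory}.

\begin{theorem}\label{thm:intro}
Let $L=1$ and suppose that \eqref{eq:mi} has a solution.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $F$ is monotone and Lipschitz on all of $\R^d$, then \eqref{eq:mi} is equivalent to a monotone $3$-Lipschitz equation on $\R^{2d}$. Each evaluation costs one call to $F$ and one resolvent. Bounds on the initial distance and on the residual transfer up to factors of $\sqrt2$.
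\item Let $G$ be a $K$-Lipschitz linear reformulation of variational inequalities (Definition~\ref{def:ref}) with $m$ calls to $F$, where $m,K\ge1$. Suppose that its queries are feasible, or that it acts on $\R^d$. If $G+\eps\Id$ is monotone on every instance, then
\[
\eps\ \ge\ \frac{10^{-4}}{mK\log(2mK)} .
\]
For every $m\ge1$ and $K\ge110$, the value $\eps=33/(mK)$ is attained under both restrictions.
\item A reduction with memory can simulate every deterministic unconstrained method using only feasible queries. For $0<\eps\le1/9$, step $t$ costs $O(\log((t+2)/\eps))$ oracle calls. The residual guarantee transfers up to constant factors and an additive term $4\eps\norm{z_0-z^\star}$.
\end{enumerate}
\end{theorem}

\paragraph{The Black-Box Barrier at $1/\sqrt T$.}
Part (i) is elementary, and part (ii) is the main result. To interpret it, run an optimal unconstrained method on the monotone operator $G+\eps(\Id-u_0)$ with a budget of $T$ calls to $F$. The resulting residual guarantee is of order $mK/T+\eps$. By (ii), this expression is $\Omega(1/\sqrt{T\log T})$ for every feasible linear reformulation. Up to the logarithm, this route therefore certifies nothing better than the rate of P-AGD. The barrier applies to reformulations and not to algorithms: feasible $O(1/T)$ methods for variational inequalities exist \cite{COZ24}. Table~\ref{tab:landscape} compares the three regimes.

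\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Reduction & Queries & Dimension & An $O(1/T)$ guarantee becomes\\
\midrule
Linear reformulation & anywhere & $2d$ & $O(1/T)$\\
Linear reformulation & anywhere & $d$ & $\widetilde\Theta(1/\sqrt T)$ at best\\
Linear reformulation & feasible & any multiple of $d$ & $\widetilde\Theta(1/\sqrt T)$ at best\\
With memory & feasible & $d$ & $O(\log T/T)$\\
\bottomrule
\end{tabular}
\caption{Black-box guarantees for deterministic methods after $T$ calls to $F$.}
\label{tab:landscape}
\end{table}

\paragraph{Closest Earlier Work.}
For minimization problems, the operator in (i) is the saddle operator of a classical augmented Lagrangian \cite{Roc76}, in the form studied in \cite{DKJ19}. We claim no novelty for the operator itself; we use it as a reduction between complexity bounds. The model in (ii) is patterned on Ryu's framework of splittings with lifting \cite{Ryu20,MBG24}, but allows any number of oracle calls. Our technique also extends the observation of \cite{GLG22} that the extragradient operator need not be cocoercive to all linear reformulations (Proposition~\ref{prop:coco}). A logarithmic overhead for one particular outer method, the Halpern iteration, is due to \cite{Dia20}. Part (iii) needs no error analysis of the outer method. Its idea of answering consistently with a nearby instance was used for convex minimization in \cite{KMJB24}.

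\paragraph{Proof Idea of Theorem~\ref{thm:intro}(ii)}
We first show that $G+\eps\Id$ stays monotone when each of the $m$ calls is answered by a different operator. We then answer the calls by rotations with independent random orientations. The Jacobian of $G$ is multi-affine in these signs, and Fourier analysis on the Boolean cube bounds its coefficients. If $mK\eps$ is small, the bounds force a weighted sum of the query points to be almost a nonzero linear function of the input. The weights are essentially nonnegative, so the queries cannot all stay in a half-space.

\section{Preliminaries}
Norms are Euclidean, $\log$ is the natural logarithm, and $s_+=\max\{s,0\}$. When two inputs are compared, $\Delta$ denotes the difference between the two values of a quantity. Unless stated otherwise, we assume:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $F:\R^d\to\R^d$ is monotone and $L$-Lipschitz.
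\item $A$ is maximally monotone.
\item Problem \eqref{eq:mi} has a solution $z^\star$.
\end{enumerate}

\subsection{Resolvents and Residuals}
A map $G$ is $\kappa$-cocoercive if $\ip{\Delta G}{\Delta u}\ge\kappa\norm{\Delta G}^2$. The resolvent $J_{\eta A}=(\Id+\eta A)^{-1}$ is defined everywhere, and $y=J_{\eta A}(s)$ means $s-y\in\eta A(y)$. Both $J_{\eta A}$ and $\Id-J_{\eta A}$ are $1$-cocoercive, and $2J_{\eta A}-\Id$ is nonexpansive. The ratio $\norm{s-J_{\eta A}(s)}/\eta$ is nonincreasing in $\eta$. See \cite{BC17} for these facts and for Kirszbraun's theorem: a Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to $\R^d$ with the same constant.

The natural residual $\rnat(z)=\norm{z-J_A(z-F(z))}$ satisfies $\rnat\le\rtan$ \cite{CZ26}.

\subsection{Multi-Affine Polynomials}
A polynomial $h$ in $m$ variables is \emph{multi-affine} if it has degree at most one in each. Write $h_j$ and $h_{lj}$ for the coefficients of $\tau_j$ and $\tau_l\tau_j$. For $\tau$ uniform on $\{\pm1\}^m$, the monomials are orthonormal, so
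\begin{equation}\label{eq:fourier}
\E h(\tau)=h(0),\qquad \sum_j\norm{h_j}^2\le\E\norm{h(\tau)}^2,\qquad h(t)=\E\Bigl[h(\tau)\prod_j(1+t_j\tau_j)\Bigr].
\end{equation}
We also need a version of the standard level-two inequality; compare \cite{OD14}.

\begin{proposition}\label{prop:level}
Let $h$ be multi-affine with $0\le h\le2K$ on $\{\pm1\}^m$ and $h(0)\le\eps$, where $0<\eps\le K$. For every $\alpha\in[-1,1]^m$,
\[
\Bigl|\sum_{l<j}\alpha_l\alpha_jh_{lj}\Bigr|\le m\eps\bigl(1+\log(4K/\eps)\bigr).
\]
\end{proposition}
\begin{proof}
Let $S=\sum_j\alpha_j\tau_j$. Twice the sum equals $\E[hS^2]-\norm{\alpha}^2h(0)$, and the second term lies in $[0,m\eps]$. Hoeffding's inequality gives $\Pr(S^2>t)\le2e^{-t/(2m)}$. With $t=2m\log(4K/\eps)$,
\[
0\le\E[hS^2]\le\eps t+2K\,\E(S^2-t)_+\le\eps t+8Kme^{-t/(2m)}=2m\eps\bigl(1+\log(4K/\eps)\bigr).\qedhere
\]
\end{proof}

\section{Main Results}
\subsection{An Exact Reduction}
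For $u=(x,w)\in\R^{2d}$, define
\begin{equation}\label{eq:lift}
P(u)=y=J_{A/L}(x+w),\qquad c=L(x+w-y),\qquad G(u)=\bigl(F(x)+c,\ L(y-x)\bigr).
\end{equation}

\begin{theorem}[Exact reduction]\label{thm:lift}
Assume \textup{(A1)--(A3)}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $G$ is monotone and $3L$-Lipschitz.
\item Its zeros are the points $u^\star=(z^\star,-F(z^\star)/L)$ with $z^\star$ a solution of \eqref{eq:mi}. They satisfy $P(u^\star)=z^\star$. For $u_0=(z_0,-F(z_0)/L)$ we have $\norm{u_0-u^\star}\le\sqrt2\norm{z_0-z^\star}$.
\item $\rtan(P(u))\le\sqrt2\norm{G(u)}$ for every $u$.
\item If $F$ is $\mu$-strongly monotone, then $G(u)+\bigl(0,\mu(w+F(x)/L)\bigr)$ is $\mu/2$-strongly monotone and $5L$-Lipschitz, and has the same zero.
\end{enumerate}
\end{theorem}

The map $G$ is affine in the single value $F(x)$, and $P$ does not use $F$. Hence noise passes through the reduction unchanged.

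\begin{corollary}[Transfer of rates]\label{cor:transfer}
Suppose that a method guarantees
\[
\E\norm{G(u_T)}^2\le a_TK^2\norm{u_0-u^\star}^2+b_T\sigma^2
\]
for every monotone $K$-Lipschitz $G$ with a zero $u^\star$, given unbiased samples of variance at most $\sigma^2\ge0$. Assume \textup{(A1)--(A3)} and that such samples of $F$ are available. Run the method on \eqref{eq:lift}, using one additional sample of $F(z_0)$ to form $u_0$. Then $z_T=P(u_T)$ satisfies
\[
\E\bigl[\rtan(z_T)^2\bigr]\le36a_TL^2\norm{z_0-z^\star}^2+(18a_T+2b_T)\sigma^2 .
\]
\end{corollary}

For example, the unconstrained results of \cite{Sur26} and \cite{YR21} immediately give the composite rates $O(1/\sqrt T)$ and $O(1/T)$. The resulting algorithms differ from those of \cite{CZ26,COZ24}.

\subsection{The Price of Feasible Queries}
The map \eqref{eq:lift} doubles the dimension and queries $F$ at a possibly infeasible point. We now show that neither can be avoided, even in Example~\ref{ex:vi}. Normalize $L=1$. An \emph{instance} is a closed convex set $\Z\subseteq\R^d$, in any dimension, and a monotone $1$-Lipschitz map $F:\R^d\to\R^d$ whose variational inequality on $\Z$ has a solution.

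\begin{definition}\label{def:ref}
A \emph{linear scheme} takes $u=(u_1,\dots,u_n)\in(\R^d)^n$ and executes a finite list of instructions. Each instruction applies $F$ or $\Pi_\Z$ to a linear combination of the input blocks and earlier results. The output $G(u)\in(\R^d)^n$ consists of $n$ such combinations. A decoder $P(u)\in\R^d$ is computed in the same way, but without $F$. All coefficients are real numbers independent of the instance and the input.

The scheme is a \emph{$(K,\eps)$-reformulation} if, on every instance:
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=3em]
\item $G$ is $K$-Lipschitz and $G+\eps\Id$ is monotone;
\item every solution $z^\star$ equals $P(u^\star)$ for a zero $u^\star$ of $G$ with $\norm{u^\star}\le\norm{z^\star}+\norm{F(z^\star)}$;
\item $\rnat(P(u))\le\norm{G(u)}$ for every $u$.
\end{enumerate}
It is \emph{feasible} if every argument of $F$ lies in $\Z$, on every instance and input.
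\end{definition}

Constant factors in (R2) and (R3) can be removed by rescaling $u$ and $G$, which changes $K$ and $\eps$ accordingly. The definition covers the natural map, the normal map and the residuals of extragradient and of Tseng's method \cite{Tse00}. Multiplying \eqref{eq:lift} by $\sqrt2$ gives a $(5,0)$-reformulation with $n=2$ and one call to $F$.

\begin{theorem}[Lower bound for reformulations]\label{thm:main}
Let $m,K\ge1$. Consider a $(K,\eps)$-reformulation with $m$ calls to $F$ and any number of projections. If it is feasible, or if $n=1$, then
\[
\eps\ \ge\ \frac{10^{-4}}{mK\log(2mK)} .
\]
Conversely, for every $m\ge1$ and $K\ge110$, there is a feasible $(K,33/(mK))$-reformulation with $n=1$ and $m$ calls to $F$.
\end{theorem}

Cocoercivity is out of reach even with extra variables and infeasible queries.

\begin{proposition}\label{prop:coco}
If a $(K,\eps)$-reformulation makes $m$ calls to $F$, and $G+\eps\Id$ is $1/K$-cocoercive on every instance, then $\eps\ge1/(mK)$. In particular, there is no reformulation and $\lambda>0$ for which $\Id-\lambda G$ is nonexpansive on every instance.
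\end{proposition}

\subsection{A Feasible Reduction with Memory}
\begin{theorem}[Feasible simulation]\label{thm:memory}
Assume \textup{(A2)} and \textup{(A3)}. Let $F$ be monotone and $L$-Lipschitz on the closure $\Z$ of the domain of $A$; it need not be defined elsewhere. Let $z_0\in\Z$, $R=\norm{z_0-z^\star}$ and $0<\eps\le1/9$.

There is a procedure that receives adaptively chosen points $u_0=z_0,u_1,u_2,\ldots\in\R^d$ and answers $u_t$ with vectors $g_t$ and $y_t$. At step $t$ it uses $O(\log((t+2)/\eps))$ resolvents and feasible queries of $F$. For every $T$, there is a $\frac1{4L}$-cocoercive map $G:\R^d\to\R^d$, with a zero within distance $2R$ of $z_0$, such that
\[
g_t=G(u_t)\qquad\text{and}\qquad\rtan(y_t)\le6\norm{g_t}+4\eps LR\qquad\text{for all }t\le T .
\]
\end{theorem}

A deterministic method that receives the answers $g_t$ behaves exactly as it would on $G$. Its worst-case guarantee for monotone Lipschitz equations, or even for cocoercive ones, therefore applies. The theorem counts oracle calls only. The procedure stores all earlier queries, and at each step it finds a point in an intersection of balls. We do not know whether the logarithm is necessary.

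\section{Proof of the Lower Bound}
Fix a $(K,\eps)$-reformulation. If two calls to $F$ have the same argument on every instance and input, delete the later call and reuse the earlier answer. This preserves all hypotheses and only strengthens the bound to be proved. We may thus assume that there is no such pair.

\subsection{Step 1: Decoupling the Calls}
Write $G[F_1,\dots,F_m]$ for the output of the scheme when call $j$ is answered by the map $F_j$.

\begin{lemma}\label{lem:decouple}
Let $\Z$ be a closed convex cone, and let $F_j(z)=M_jz+b_j$ be monotone with $\norm{M_j}\le1$. Then $G[F_1,\dots,F_m]$ satisfies \textup{(R1)}. If $G+\eps\Id$ is $1/K$-cocoercive on every instance, then so is $G[F_1,\dots,F_m]+\eps\Id$.
\end{lemma}
\begin{proof}
We label the calls using auxiliary coordinates. For each pair of calls, choose an instance and an input on which their arguments differ. A linear scheme acts factor by factor on a product of instances. Taking the product, we obtain an instance $(\Z',F')$ and an input $u'$ with $m$ distinct arguments. (If $m=1$, any instance will do.) By continuity, the arguments remain distinct when $F'$ is replaced by $F'_\nu=(1-3\nu)F'+\nu\Id$ for small $\nu>0$. Call these arguments $a_1,\dots,a_m$.

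Choose $r_0>0$ smaller than half of every distance $\norm{a_j-a_l}$, $j\ne l$, and let
\[
\chi(r)=\min\bigl\{1,\tfrac\nu2(\log(r_0/r))_+\bigr\},\qquad\chi(0)=1 .
\]
This function is Lipschitz, equals $1$ near $0$, vanishes for $r\ge r_0$, and satisfies $|r\chi'(r)|\le\nu/2$. Rotations that vary logarithmically in this way appear in John's work on small strain \cite{Joh61}. For $\lambda>0$, define
\[
\widetilde F(a,z)=\Bigl(F'_\nu(a),\ \ \nu z+(1-3\nu)\sum_j\chi\bigl(\norm{(a-a_j,z)}\bigr)(M_jz+\lambda b_j)\Bigr).
\]
The summands have disjoint supports. Almost everywhere, the Jacobian of this Lipschitz map is a block-diagonal matrix plus a term containing $\chi'$. The block-diagonal matrix has norm at most $1-2\nu$, and its symmetric part is at least $\nu\Id$. The other term has norm at most $|\chi'(r)|(r+\lambda\norm{b_j})\le3\nu/4$ for small $\lambda$. Thus $\widetilde F$ is strongly monotone and $1$-Lipschitz, and $(\Z'\times\Z,\widetilde F)$ is an instance.

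Fix $u$ and run the scheme on $(u',\lambda u)$. The first factor runs as before, so call $j$ has first component $a_j$. For small $\lambda$, induction on the instructions shows that the $j$th cutoff equals $1$ at call $j$. Since $\Pi_\Z$ is positively homogeneous, the second factor is $\lambda$ times the run on $u$ in which call $j$ is answered by $(1-3\nu)F_j+\nu\Id$. Apply (R1), or cocoercivity, to two inputs $(u',\lambda u)$ and $(u',\lambda\bar u)$. The first factors cancel. Remove the scale $\lambda$ and let $\nu\to0$.
\end{proof}

From now on, $\Z$ is a product of lines and half-lines. Different coordinates then interact only through $F$, and we can treat the answers as free variables.

On a coordinate constrained to $\R_+$, let $v\in\R^n$ be the input and $f\in\R^m$ the answers. Denote the argument of call $j$ by $X_j(v,f)$ and the output by $\Gamma(v,f)\in\R^n$.These maps are continuous, positively homogeneous and piecewise linear with finitely many pieces. The map $X_j$ depends only on $v,f_1,\dots,f_{j-1}$. Lemma~\ref{lem:decouple} with constant maps $F_j$ shows that $\Gamma$ is $K$-Lipschitz in $v$.

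On an unconstrained coordinate with input $w\in\R^n$ and answers $g\in\R^m$, everything is linear. The argument of call $j$, the output and the decoded point have the forms
\[
\ip{p_j}{w}+\sum_{l<j}b_{jl}g_l,\qquad Nw+\sum_jq_jg_j,\qquad\ip{p}{w}.
\]
Apply (R2) with $\Z=\R$, $F=0$ and $z^\star=1$. This gives $k\in\R^n$ with
\[
Nk=0,\qquad\ip{p}{k}=1,\qquad\norm{k}\le1 .
\]
Set
\[
\rho_j=\ip{p_j}{k},\qquad\theta_j=\ip{q_j}{k},\qquad\Neg=\{j:\rho_j\theta_j<0\}.
\]
Moving the input by $k$ moves query $j$ by $\rho_j$ when the answers are held fixed. The number $\theta_j$ is the weight of answer $j$ in the $k$-component of the output.

\begin{proof}[Proof of Proposition~\ref{prop:coco}]
Apply (R3) with $\Z=\R$, $F(z)=sz$ and $u=k$. Letting $s\downarrow0$ gives $\norm{\sum_j\rho_jq_j}\ge1$.

Next take $\Z=\C\cong\R^2$ and $F_j(z)=i\tau_jz$. The vector $V(\tau)=G[F_1,\dots,F_m](k)+\eps k$ is multi-affine, because each argument depends only on earlier answers. Its constant term is $\eps k$, and its linear coefficients are $i\rho_jq_j$. By \eqref{eq:fourier} and Lemma~\ref{lem:decouple},
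\[
\frac1m\le\sum_j\norm{\rho_jq_j}^2\le\E\norm{V(\tau)}^2\le K\,\E\operatorname{Re}\bigl(k^\top V(\tau)\bigr)\le K\eps .
\]
The last claim follows because $\Id-\lambda G$ is nonexpansive exactly when $G$ is $\lambda/2$-cocoercive.
\end{proof}

\subsection{Step 2: Bounds on the Derivatives}
Suppose that the lower bound in Theorem~\ref{thm:main} fails. Increasing $\eps$ preserves (R1), so take $\eps=10^{-4}/(mK\log(2mK))$. Then $0<\eps\le K$ and $4K/\eps\le10^4(2mK)^3$. Define $\beta>0$ by
\begin{equation}\label{eq:beta}
\beta^2:=mK\eps\bigl(1+\log(4K/\eps)\bigr)\le10^{-4}\Bigl(3+\frac{1+\log10^4}{\log2}\Bigr)<\frac1{400}.
\end{equation}
We first show that the calls in $\Neg$ carry little weight.

\begin{lemma}\label{lem:negative}
$\sum_{j\in\Neg}|\rho_j\theta_j|\le2\eps\sqrt m$.
\end{lemma}
\begin{proof}
On $\Z=\C$, take $F_j(z)=\zeta_jz$ for $j\in\Neg$ and $F_j=0$ otherwise. Let
\[
\phi(\zeta)=k^\top\bigl(G[F_1,\dots,F_m](k)+\eps k\bigr).
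\]
This is a multi-affine polynomial with real coefficients. Its constant term is $D=\eps\norm{k}^2\le\eps$, and its linear coefficients are $\rho_j\theta_j$, $j\in\Neg$. By Lemma~\ref{lem:decouple}, $\operatorname{Re}\phi\ge0$ whenever all $\zeta_j$ lie in the closed right half of the unit disc.

Put $\psi(z)=\phi(z,\dots,z)$ and $U=\operatorname{Re}\psi-D$. Then $U\ge-\eps$ on that half-disc. For real $|t|\le1$, we have $\operatorname{Re}\psi(it)=\operatorname{Re}\psi(-it)$. By \eqref{eq:fourier} and the arithmetic--geometric mean inequality,
\[
\operatorname{Re}\psi(it)=\E\Bigl[\operatorname{Re}\phi(i\tau)\cdot\tfrac12\Bigl(\prod_{j\in\Neg}(1+t\tau_j)+\prod_{j\in\Neg}(1-t\tau_j)\Bigr)\Bigr]\ge D(1-t^2)^{m/2}.
\]
Hence $U(it)\ge-\eps mt^2$. We now use the Carleman-type identity
\[
\psi'(0)=\frac1\pi\int_{-r}^rU(it)\Bigl(\frac1{t^2}-\frac1{r^2}\Bigr)dt+\frac2{\pi r}\int_{-\pi/2}^{\pi/2}U(re^{is})\cos s\,ds .
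\]
It can be checked on monomials. For $z$, the two terms are $0$ and $1$. For higher odd powers, both vanish. For $z^{2l}$ with $l\ge1$, the first is $4(-1)^lr^{2l-1}/(\pi(4l^2-1))$ and the second is its negative. Taking $r=m^{-1/2}$ gives
\[
\sum_{j\in\Neg}\rho_j\theta_j=\psi'(0)\ge-\frac{2\eps mr}{\pi}-\frac{4\eps}{\pi r}\ge-2\eps\sqrt m.\qedhere
\]
\end{proof}

Call $(v,f)$ \emph{regular} if $\Gamma$ and all the $X_j$ are linear near it. Almost every point is regular. Write $\partial_j$ for the derivative with respect to $f_j$.

\begin{lemma}\label{lem:derivatives}
At a regular point, and for a unit vector $\omega\in\R^n$, put $\xi_j=\ip{\nabla_vX_j}{\omega}$ and $\gamma_j=\ip{\partial_j\Gamma}{\omega}$. Then
\begin{align}
\sum_j|\rho_j\gamma_j-\theta_j\xi_j|&\le3\beta,\label{eq:d1}\\
\Bigl|\sum_{l<j}\alpha_l\alpha_j\rho_l\theta_j\,\partial_lX_j\Bigr|&\le\beta^2/K\qquad\text{for all }\alpha\in[-1,1]^m,\label{eq:d2}\\
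\sum_{j\in\Neg}|\theta_j\xi_j|&\le5\beta.\label{eq:d3}
\end{align}
\end{lemma}
\begin{proof}
Let $(v,f)$ be the regular point and put $\bar x_j=X_j(v,f)$. On $\Z=\R_+\times\R$, use the maps
\[
F_j(x,y)=\bigl(f_j+\tau_jy,\ -\tau_j(x-\bar x_j)\bigr),\qquad\tau_j=\pm1 .
\]
At the input $(v,0)$, call $j$ has argument $(\bar x_j,0)$ and answer $(f_j,0)$, regardless of $\tau$. Near this input, $G[F_1,\dots,F_m]$ is affine. Its Jacobian $\mathcal J(\tau)$ is determined by
\begin{gather*}
\dot f_j=\tau_j\Bigl(\ip{p_j}{\dot w}+\sum_{l<j}b_{jl}\dot g_l\Bigr),\qquad
\dot g_j=-\tau_j\Bigl(\ip{\nabla_vX_j}{\dot v}+\sum_{l<j}\partial_lX_j\,\dot f_l\Bigr),\\
\mathcal J(\tau)(\dot v,\dot w)=\Bigl(D_v\Gamma\,\dot v+\sum_j\partial_j\Gamma\,\dot f_j,\ \ N\dot w+\sum_jq_j\dot g_j\Bigr).
\end{gather*}
In particular, it is multi-affine in $\tau$. By Lemma~\ref{lem:decouple}, the matrix $H=\frac12(\mathcal J+\mathcal J^\top)+\eps\Id$ satisfies $0\preceq H\preceq2K\Id$.

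Let $e=(0,k)$ and $h(\tau)=\ip{H(\tau)e}{e}$. Then $0\le h\le2K$ and $h(0)=\eps\norm{k}^2\le\eps$. The recursion gives $h_{lj}=-\rho_l\theta_j\partial_lX_j$ for $l<j$. Proposition~\ref{prop:level} proves \eqref{eq:d2}.

The coefficient of $\tau_j$ in $2\ip{H(\tau)e}{(\omega,0)}$ is $\rho_j\gamma_j-\theta_j\xi_j$. By the Cauchy--Schwarz inequality for $H$, the square of this polynomial is at most $8Kh(\tau)$ on the cube. Thus \eqref{eq:fourier} gives $\sum_j(\rho_j\gamma_j-\theta_j\xi_j)^2\le8K\eps$, which implies \eqref{eq:d1}.

For \eqref{eq:d3}, take $\Z=\R_+^2$, the input $(v,v)$, and the maps
\[
F_j(x,y)=\bigl(f_j+\tau_j(y-\bar x_j),\ f_j-\tau_j(x-\bar x_j)\bigr).
\]
The Jacobian $\mathcal J'(\tau)$ is again multi-affine and has norm at most $K$. The coefficient of $\tau_j$ in $\ip{\mathcal J'(\tau)(0,\omega)}{(\omega,0)}$ is $\xi_j\gamma_j$. Hence $\sum_j|\xi_j\gamma_j|\le K\sqrt m$. Use $|s|\le|s-t|+\sqrt{|st|}$ with $s=\theta_j\xi_j$ and $t=\rho_j\gamma_j$. By \eqref{eq:d1} and Lemma~\ref{lem:negative},
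\[
\sum_{j\in\Neg}|\theta_j\xi_j|\le3\beta+\Bigl(\sum_{j\in\Neg}|\rho_j\theta_j|\Bigr)^{1/2}\Bigl(\sum_j|\xi_j\gamma_j|\Bigr)^{1/2}\le3\beta+\sqrt{2mK\eps}\le5\beta.\qedhere
\]
\end{proof}

\subsection{Step 3: The Queries Are Almost Linear}
\begin{lemma}\label{lem:linear}
For $\alpha\in[-1,1]^m$, put $a=(\alpha_j\rho_j)_j$ and $\Xi(v,f)=\sum_j\alpha_j\theta_jX_j(v,f)$. For all $v\in\R^n$ and $t\in[0,1]$,
\begin{align}
|\Xi(v,ta)-\Xi(v,0)|&\le t\beta^2/K,\label{eq:l1}\\
|\Xi(v,0)-\ip{\Gamma(0,a)}{v}|&\le5\beta\norm{v},\label{eq:l2}\\
\sum_{j\in\Neg}|\theta_jX_j(v,0)|&\le5\beta\norm{v}.\label{eq:l3}
\end{align}
\end{lemma}
\begin{proof}
We integrate Lemma~\ref{lem:derivatives} over segments and rectangles. By Fubini's theorem, this is valid on almost every translate of such a set. The integrated inequalities involve only function values, so they hold on the set itself by continuity.

The sum in \eqref{eq:d2} is the derivative of $\Xi$ in the direction $(0,a)$, which gives \eqref{eq:l1}. Integrating \eqref{eq:d3} from $(0,0)$ to $(v,0)$ gives \eqref{eq:l3}.

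By homogeneity, it suffices to prove \eqref{eq:l2} for a unit vector $v=\omega$. The derivative of $\ip{\Gamma}{\omega}$ in the direction $(0,a)$ is $\sum_j\alpha_j\rho_j\gamma_j$. The derivative of $\Xi$ in the direction $(\omega,0)$ is $\sum_j\alpha_j\theta_j\xi_j$. By \eqref{eq:d1}, they differ by at most $3\beta$. Integration over $\{(s\omega,ta):0\le s\le r,\ 0\le t\le1\}$ yields
\[
\Bigl|\int_0^r\ip{\Gamma(s\omega,a)-\Gamma(s\omega,0)}{\omega}\,ds-\int_0^1\bigl(\Xi(r\omega,ta)-\Xi(0,ta)\bigr)\,dt\Bigr|\le3\beta r .
\]
Since $\Gamma$ is $K$-Lipschitz in $v$ and $\Gamma(0,0)=0$, the first integral is within $Kr^2$ of $r\ip{\Gamma(0,a)}{\omega}$. By \eqref{eq:l1}, the second is within $\beta^2/K$ of $r\,\Xi(\omega,0)$. Divide by $r$ and take $r=\beta/K$.
\end{proof}

\subsection{Step 4: From Almost Linear Queries to a Contradiction}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
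In both cases, take $\Z=\R_+\times\R$.

\emph{Feasible schemes.} Put $a_j=-(\rho_j-\frac12)_+$. Let $\alpha_j=a_j/\rho_j$ if $\rho_j>\frac12$, and $\alpha_j=0$ otherwise. Then $\alpha_j\in[-1,0]$ and $a_j=\alpha_j\rho_j$. For $t\ge2$, consider
\[
F(x,y)=\Bigl(\frac y{t^2}-\frac xt-\frac12\Bigr)_+\Bigl(-1,\frac1t\Bigr).
\]
This is the gradient of the convex function $\frac t2(y/t^2-x/t-\frac12)_+^2$. It is $1$-Lipschitz and vanishes at the origin, so it defines an instance.

Run the scheme on $(0,t^2k)$ and let $t\to\infty$. By induction on $j$, call $j$ has argument $(X_j(0,a),t^2\rho_j)+o(1)$ and answer $(a_j,0)+o(1)$. Since $Nk=0$, the output tends to $(\Gamma(0,a),0)$. The decoded point is $(0,t^2)$, whose natural residual is at least $\frac12$. Thus (R3) gives $\norm{\Gamma(0,a)}\ge\frac12$.

Let $\omega=\Gamma(0,a)/\norm{\Gamma(0,a)}$. Feasibility on the instance $(\R_+,0)$ gives $X_j(\omega,0)\ge0$. If $j\notin\Neg$ and $\alpha_j\ne0$, then $\rho_j>0$ and $\theta_j\ge0$, so $\alpha_j\theta_jX_j(\omega,0)\le0$. By \eqref{eq:l2} and \eqref{eq:l3},
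\[
\tfrac12\le\ip{\Gamma(0,a)}{\omega}\le5\beta+\Xi(\omega,0)\le10\beta .
\]
This contradicts \eqref{eq:beta}.

\emph{Schemes with $n=1$.} Consider $F(x,y)=(y,-x)/t$ with $t\to\infty$, and write $\rho=(\rho_j)_j$. On the input $(0,-tk)$, the answers tend to $(-\rho_j,0)$. The decoded point $(0,-t)$ has natural residual $1$, so (R3) gives $|\Gamma(0,-\rho)|\ge1$. Let $\Xi=\sum_j\theta_jX_j$. Applying \eqref{eq:l2} with $\alpha=\pm(1,\dots,1)$ yields
\begin{equation}\label{eq:slope}
|\Gamma(0,\rho)|\ge1-10\beta,\qquad|\Xi(v,0)|\ge(1-15\beta)|v|\quad\text{for all }v\in\R .
\end{equation}

The point $(0,t)$ solves this instance. By (R2), it is decoded from a zero $(v_t,w_t)$ of norm at most $t+1$. Since $n=1$, necessarily $w_t=tk$. At this zero all arguments are $O(t)$ and all answers are $O(1)$, with constants depending on the scheme. The answers therefore satisfy $f_j=\rho_j+O(1/t)$ and $g_j=-X_j(v_t,f)/t$.

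The equation $G=0$ now gives $\Gamma(v_t,f)=0$ and $\Xi(v_t,f)=0$. Both maps are globally Lipschitz, so $\Gamma(v_t,\rho)$ and $\Xi(v_t,\rho)$ are $o(1)$. By \eqref{eq:slope} and \eqref{eq:l1},
\[
1-10\beta\le K|v_t|+o(1),\qquad(1-15\beta)|v_t|\le\beta^2/K+o(1).
\]
Hence $(1-10\beta)(1-15\beta)\le\beta^2$. For $\beta<1/20$ the left side exceeds $1/8$, a contradiction.
\end{proof}

\section{Proofs of the Upper Bounds}
\subsection{The Exact Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:lift}]
We have $c\in A(y)$ and $Lw=c+L(y-x)$. Therefore
\[
\ip{\Delta G}{\Delta u}=\ip{\Delta F(x)}{\Delta x}+\ip{\Delta c}{\Delta y}+L\norm{\Delta y-\Delta x}^2\ge0 .
\]
With $s=(2J_{A/L}-\Id)(x+w)$, we can write
\[
G(u)=(F(x),0)+\tfrac L2(x+w,w-x)+\tfrac L2(-s,s).
\]
The three terms have Lipschitz constants at most $L$, $L/\sqrt2$ and $L$. This proves (i).

If $G(u)=0$, then $y=x$ and $Lw=c=-F(x)\in A(x)$. Conversely, a solution satisfies $J_{A/L}(z^\star-F(z^\star)/L)=z^\star$. The distance bound in (ii) follows from the Lipschitz continuity of $F$. For (iii),
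\[
\rtan(y)\le\norm{F(y)+c}\le\norm{F(x)+c}+L\norm{y-x}\le\sqrt2\norm{G(u)} .
\]
The term added in (iv) vanishes at $u^\star$ and is $\sqrt2\mu$-Lipschitz, where $\mu\le L$. With this term, the monotonicity pairing is at least $\mu(\norm{\Delta x}^2+\norm{\Delta w}^2-\norm{\Delta x}\norm{\Delta w})\ge\frac\mu2\norm{\Delta u}^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Replacing $F(x)$ by a sample in \eqref{eq:lift} gives an unbiased sample of $G(u)$ with the same variance. The sampled starting point satisfies $\E\norm{u_0-u^\star}^2\le2\norm{z_0-z^\star}^2+\sigma^2/L^2$. Apply the guarantee conditionally on $u_0$ with $K=3L$, and then use Theorem~\ref{thm:lift}(iii).
\end{proof}

\subsection{A Matching Feasible Reformulation}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\eta=11/K\le1/10$. We use $m$ steps of projected gradient descent:
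\[
y_0=\Pi_\Z u,\qquad y_{j+1}=\Pi_\Z\bigl(y_j-\tfrac\eta mF(y_j)\bigr),\qquad G(u)=\tfrac5\eta(u-y_m),\qquad P(u)=u .
\]
All queries are feasible, and every solution is a zero of $G$, which gives (R2). The map $u\mapsto y_m$ has Lipschitz constant at most $(1+\eta^2/m^2)^{m/2}\le1+0.6\eta^2/m$. Thus (R1) holds with $\eps=3\eta/m=33/(mK)$.

For (R3), let $\bar y_j$ be the iterates obtained when $F$ is replaced by the constant $F(u)$. Put $p=\Pi_\Z(u-\eta F(u))$, $a=u-p$ and $b_j=\bar y_j-p$. The projection inequalities show that $\ip{F(u)}{b_j}$ is nonincreasing and that
\[
\tfrac{2\eta}m\ip{F(u)}{b_{j+1}}\le\norm{b_j}^2-\norm{b_{j+1}}^2,\qquad\ip{a}{b_j}\le\eta\ip{F(u)}{b_j},\qquad\norm{b_0}\le\norm{a}.
\]
Summation gives $\frac{2j}m\ip{a}{b_j}\le\norm{a}^2-\norm{b_j}^2$, so $\norm{b_j+\frac jma}\le\sqrt2\norm{a}$. Consequently,
\[
\norm{u-\bar y_m}\ge(2-\sqrt2)\norm{a},\qquad\max_{j\le m}\norm{u-\bar y_j}\le(2+\sqrt2)\norm{a}.
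\]
Let $\delta=\max_{j\le m}\norm{y_j-\bar y_j}$. Nonexpansiveness of $\Pi_\Z$ and $F$ gives $\delta\le\eta(\delta+(2+\sqrt2)\norm{a})$, so $\delta\le0.38\norm{a}$. Hence $\norm{u-y_m}\ge\norm{a}/5$, and $\norm{G(u)}\ge\norm{a}/\eta\ge\rnat(u)$. The last inequality compares the resolvents of the operator $z\mapsto F(u)+A(z)$ with parameters $\eta$ and $1$.
\end{proof}

\subsection{The Reduction with Memory}
\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $\eta=1/(2L)$ and $\sigma=\sqrt\eps\le1/3$. For $s\in\R^d$, the iteration
\begin{equation}\label{eq:inner}
y^{j+1}=J_{\eta A}\bigl(s-\eta F(y^j)\bigr),\qquad y^0\in\Z,
\end{equation}
is a $\frac12$-contraction on $\Z$. Its limit is $J(s)$, where $J=J_{\eta(F+A)}$. Since $F+A$ is monotone, $J$ and $B=\Id-J$ are $1$-cocoercive.

As in Tseng's method \cite{Tse00}, an inexact iterate is the exact resolvent of a known nearby point. Specifically, for $\ell\ge1$,
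\begin{equation}\label{eq:backward}
y^\ell=J(s+\delta),\qquad\delta=\eta\bigl(F(y^\ell)-F(y^{\ell-1})\bigr),\qquad\norm{\delta}\le\tfrac32\,2^{-\ell}\norm{y^0-J(s)} .
\end{equation}
We choose these perturbations so that they form a Lipschitz function of the queries.

\emph{The procedure.} We maintain vectors $e_t$ with $y_t=J(u_t-e_t)$. After step $t$, the assignment $u_j\mapsto e_j$, $j\le t$, will be $\sigma_t$-Lipschitz, where $\sigma_t=\sigma(t+1)/(t+2)$.

At $t=0$, set $\hat e=0$ and $y^0=z_0$. At $t\ge1$, use Kirszbraun's theorem to choose $\hat e$ with
\[
\norm{\hat e-e_j}\le\sigma_{t-1}\norm{u_t-u_j}\qquad\text{for all }j<t,
\]
and set $y^0=y_i$, where $u_i$ is an earlier query nearest to $u_t$. In either case, run \eqref{eq:inner} with $s=u_t-\hat e$ for $\ell=\lceil\log_2(3(t+1)(t+2)/\sigma)\rceil$ steps, and put
\[
y_t=y^\ell,\qquad e_t=\hat e-\delta,\qquad g_t=L(u_t-e_t-y_t)+\eps L(u_t-z_0).
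\]
For $t\ge1$, we have $\norm{y^0-J(s)}\le\norm{u_i-e_i-s}\le2\norm{u_t-u_i}$. By \eqref{eq:backward}, $\norm{\delta}\le(\sigma_t-\sigma_{t-1})\norm{u_t-u_i}$. Since $u_i$ is nearest, the Lipschitz invariant follows. For $t=0$, we have $\norm{z_0-J(z_0)}\le R$, so $\norm{e_0}\le\sigma R$.

\emph{The simulated operator.} Extend the assignment on $u_0,\dots,u_T$ to a $\sigma$-Lipschitz map $e:\R^d\to\R^d$. Define
\[
b(u)=B(u-e(u)),\qquad G(u)=L\bigl(b(u)+\eps(u-z_0)\bigr).
\]
Then $G(u_t)=g_t$. Cocoercivity of $B$ gives
\[
\ip{\Delta b}{\Delta u}\ge\norm{\Delta b}^2-\sigma\norm{\Delta b}\norm{\Delta u}\ge\tfrac12\norm{\Delta b}^2-\tfrac\eps2\norm{\Delta u}^2 .
\]
Hence
\[
\ip{\Delta G}{\Delta u}\ge\tfrac L2\norm{\Delta b}^2+\tfrac{\eps L}2\norm{\Delta u}^2\ge\tfrac1{4L}\norm{\Delta G}^2 .
\]
In particular, $G$ is continuous and $\eps L/2$-strongly monotone, so it has a zero $u^\star$.

\emph{Distance and residual.} Let $\bar u$ be the fixed point of the contraction $u\mapsto z^\star+e(u)$. Then $\norm{\bar u-z_0}\le\frac{1+\sigma}{1-\sigma}R\le2R$ and $G(\bar u)=\eps L(\bar u-z_0)$. Strong monotonicity gives $2\ip{\bar u-z_0}{\bar u-u^\star}\ge\norm{\bar u-u^\star}^2$, which is equivalent to $\norm{u^\star-z_0}\le\norm{\bar u-z_0}$. Thus $\norm{u^\star-z_0}\le2R$.

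Finally, $2Lb(u_t)\in(F+A)(y_t)$, and strong monotonicity gives $\eps L\norm{u_t-u^\star}\le2\norm{g_t}$. Therefore
\[
\rtan(y_t)\le2\norm{g_t}+2\eps L\norm{u_t-z_0}\le6\norm{g_t}+4\eps LR.\qedhere
\]
\end{proof}

\end{document}
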